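# A SHORT PROOF THAT CP-GAN HAS NO BAD BASINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The CP-GAN loss compares each generated sample with one true sample. Its main theoretical guarantee is that the global minima are exactly the rearrangements of the data, and that every configuration is joined to a global minimum by a path along which the loss never increases. The existing proofs decompose a directed graph into cycles and trees, evaluate the loss everywhere, and then build a path. We replace this argument by a short induction. If a data point is missed by the generator, its partner can move straight to it, and the loss stays constant until it drops on arrival. That pair then contributes a constant, which leaves the same problem with one pair fewer. The proof treats all dimensions at once and also gives the known extension to general concave losses.

## 1 INTRODUCTION

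Generative adversarial networks (Goodfellow et al., 2014) are trained through a min-max problem. Maximizing over the discriminator leaves a function of the generated samples, whose landscape can be studied directly. The paper *CPGAN: Towards a Better Global Landscape of GANs* (Anonymous) does so for data consisting of $n$ distinct points. It shows that the original GAN loss has exponentially many sub-optimal strict local minima. Its main theorem (Proposition 2 there) shows that the coupled loss CP-GAN has no bad basin. That theorem is the subject of this note.

The coupled loss is the relativistic loss of Jolicoeur-Martineau (2018), and its population version defines a divergence (Jolicoeur-Martineau, 2019). Sun et al. (2020, Theorem 2) extend the landscape theorem from the logistic function to a class of concave functions. Huang et al. (2025) cite this result in motivating their GAN baseline.

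The only proofs we know are those of Anonymous (Appendix E) and Sun et al. (2020, Appendix J), and they follow the same plan. An edge is drawn from each true sample to its generated partner, the graph is split into cycles and trees, and the contribution of each piece to the loss is computed. In the CPGAN paper this takes two decomposition lemmas and a discriminator built from depths in the trees. The path then comes from redirecting an edge at the root of a tree. Since the moving sample may hit other data points, dimensions $d\ge 2$ and $d=1$ need separate arguments.

**Contributions.** The theorem is not new. What this note adds is the following.

- We prove the full theorem, in the generality of Sun et al. (2020), by one induction on $n$. It needs no graph, no prior formula for the loss, and no case distinction on $d$. The only outside fact used is Jensen's inequality.
- The path is explicit. Each generated sample either stays fixed or moves once, along a straight segment, to its partner.

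The ingredients have precedents. Appendix E.2 of the CPGAN paper observes that the discriminator's value at a missed data point is free, and uses this in a warm-up example to rule out optimality. Appendix E.6 there also sends a sample to its partner, though it selects the sample differently. The use of Jensen's inequality is as in Jolicoeur-Martineau (2019). Repeatedly deleting an element that nothing points to is the classical device behind topological sorting (Kahn, 1962) and behind finding the largest set that a map permutes (Manber, 1989). Our observation is that the free value makes the loss constant along an entire segment, at whose end the pair can be discarded. This alone yields both the path and the description of the minima.

**Outline.** Section 2 defines the loss. Section 3 states the theorem and illustrates the path for two points. The complete proof is in Appendix A.

## 2 The Coupled Loss

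Let $X=(x_1,\dots,x_n)$ be the true samples and $Y=(y_1,\dots,y_n)$ the generated samples, all in $\mathbb R^d$. Fix a function $h:\mathbb R\to\mathbb R$ such that

$$
h \text{ is concave},\qquad \sup_{t\in\mathbb R}h(t)=0,\qquad h(0)<0. \tag{1}
$$

The outer objective is $g(Y)=\frac1n L(Y,X)$, where

$$
L(Y,X)=\sup_{f\in C(\mathbb R^d)}\ \sum_{i=1}^n h\big(f(x_i)-f(y_i)\big). \tag{2}
$$

The supremum is over all continuous discriminators, and it is finite because $h\le0$.

CP-GAN is the case $h(t)=-\log(1+e^{-t})$, which satisfies (1) with $h(0)=-\log 2$. For this choice, $g$ is the function $g^{\rm CP}$ defined by Eq. (8) of the CPGAN paper. In general, (1) is the hypothesis of Sun et al. (2020, Theorem 2).

**Definition 2.1** *We say that $Y$ **matches** $X$ if $\{y_1,\dots,y_n\}=\{x_1,\dots,x_n\}$. A data point $x_j$ is **missed** if $x_j\notin\{y_1,\dots,y_n\}$.*

When the $x_i$ are distinct, $n$ generated samples can cover them only by covering each exactly once. So $Y$ matches $X$ iff no data point is missed, and in that case $Y$ is a rearrangement of $X$.

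## 3 Analysis of the Landscape

### 3.1 The Coupled Loss has No Bad Basin

**Proposition 1** *Let $n,d\ge1$, let $X$ consist of $n$ distinct points of $\mathbb R^d$, and let $h$ satisfy (1).*

*(i) The minimum of $g$ is $h(0)$, and $Y$ attains it iff $Y$ matches $X$.*

*(ii) Every $Y\in\mathbb R^{d\times n}$ is joined to a global minimum by a continuous path on which $g$ is non-increasing. The path can be taken to consist of at most $n$ line segments.*

With the logistic $h$, this gives Proposition 2 of the CPGAN paper, with minimum $-\log2$.

The path follows one rule: *choose a missed data point $x_j$, slide $y_j$ straight to $x_j$, set this pair aside, and repeat with the remaining pairs.* In each round, "missed" refers only to the pairs that remain.

### 3.2 The Two-Point Case

A small example shows why the choice of $j$ matters. Take the logistic loss with $d=1$, $X=(0,1)$ and $Y=(1,-1)$, so that $g(Y)=0$.

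Suppose we first slide $y_2$ toward its partner $x_2=1$, which is not missed. The loss falls to $-\log2$ at $Y=(1,0)$ and returns to $0$ immediately afterwards. Collisions of this kind are why the CPGAN paper takes a detour when $d\ge2$ and stops early when $d=1$.

Our rule selects the missed point $x_1=0$. As $y_1$ slides from $1$ to $0$, the loss stays at $0$ and drops to $-\frac12\log2$ on arrival. The first pair now contributes the same amount for every discriminator. Next $y_2$ slides from $-1$ to $1$. Crossing $x_1$ has no effect, and the loss drops to $-\log2$ on arrival.

## REFERENCES

Anonymous. CPGAN: Towards a better global landscape of GANs. Manuscript submitted for double-blind review.

Ian Goodfellow, Jean Pouget-Abadie, Mehdi Mirza, Bing Xu, David Warde-Farley, Sherjil Ozair, Aaron Courville, and Yoshua Bengio. Generative adversarial nets. In *Advances in Neural Information Processing Systems*, 2014.

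Yiwen Huang, Aaron Gokaslan, Volodymyr Kuleshov, and James Tompkin. The GAN is dead; long live the GAN! A modern GAN baseline. *arXiv:2501.05441*, 2025.

Alexia Jolicoeur-Martineau. The relativistic discriminator: a key element missing from standard GAN. *arXiv:1807.00734*, 2018.

Alexia Jolicoeur-Martineau. On relativistic $f$-divergences. *arXiv:1901.02474*, 2019.

Arthur B. Kahn. Topological sorting of large networks. *Communications of the ACM*, 5(11):558–562, 1962.

Udi Manber. *Introduction to Algorithms: A Creative Approach*. Addison-Wesley, 1989.

Ruoyu Sun, Tiantian Fang, and Alexander Schwing. Towards a better global loss landscape of GANs. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2011.04926.

## A Proof of Proposition 1

**Step 1: The value at a matching configuration.** If $Y$ matches $X$, the $n$ numbers $f(x_i)-f(y_i)$ sum to zero for every $f$. By Jensen's inequality the sum in (2) is at most $nh(0)$, and $f=0$ attains this value. Hence $L(Y,X)=nh(0)$.

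**Step 2: Removing one pair.** Write $X'=(x_1,\dots,x_{n-1})$ and $Y'=(y_1,\dots,y_{n-1})$, with $L=0$ for empty tuples. We claim that

$$
L\big((Y',x_n),X\big)=L(Y',X')+h(0)\qquad\text{for every }Y', \tag{3}
$$

$$
L\big((Y',y),X\big)=L(Y',X')\qquad\text{if }x_n\notin\{y_1,\dots,y_{n-1},y\}. \tag{4}
$$

Eq. (3) holds because the last summand equals $h(0)$ for every $f$.

In (4), the inequality "$\le$" holds because $h\le0$. For "$\ge$", note that $x_n$ lies outside the finite set $A=\{x_1,\dots,x_{n-1},y_1,\dots,y_{n-1},y\}$. Given any $f$ and any $t\in\mathbb R$, add a multiple of the continuous function $\operatorname{dist}(\cdot,A)$ to $f$ so that $f(x_n)-f(y)$ becomes $t$. The values on $A$ do not change, so

$$
L\big((Y',y),X\big)\ \ge\ \sum_{i=1}^{n-1}h\big(f(x_i)-f(y_i)\big)+h(t).
$$

Taking the supremum over $f$ and $t$ gives (4).

**Step 3: Induction.** Call a line segment in $\mathbb R^{d\times n}$ a *slide* if $L(\cdot,X)$ is constant on it except at its final point, where it is lower by $|h(0)|$. We prove the following by induction on $n$, for all $X$ with distinct entries:

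> *From any $Y$, a sequence of at most $n$ consecutive slides leads to a configuration that matches $X$.*

If $Y$ matches $X$, no slide is needed. This includes the base case $n=0$.

Otherwise some data point is missed, and after relabeling the pairs we may assume it is $x_n$. Move $y_n$ straight to $x_n$, keeping $Y'$ fixed. Eq. (4) applies before arrival and Eq. (3) on arrival, so this segment is a slide.

By induction, at most $n-1$ slides for $L(\cdot,X')$ lead from $Y'$ to a configuration matching $X'$. Perform them with the last sample held at $x_n$. Since (3) holds for *every* position of the first $n-1$ samples, they are also slides for $L(\cdot,X)$. The final configuration matches $X$, which completes the induction.

**Conclusion.** If the path from $Y$ has $k$ slides, Step 1 gives

$$
L(Y,X)=nh(0)+k\,|h(0)|. \tag{5}
$$

If $Y$ does not match $X$, then $k\ge1$, so $g(Y)>h(0)$. Together with Step 1, this proves (i). The path therefore ends at a global minimum, and $g$ is non-increasing along each slide. This proves (ii). Q.E.D.

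## B Recovering the Cycle Formula

The earlier proofs rest on the formula $g(Y)=\frac cn h(0)$. Here $c$ is the number of indices lying on cycles (loops included) of the directed graph with an edge $i\to j$ whenever $y_i=x_j$. Appendix A does not use this formula, but it follows from (5).

Each round of the induction deletes an index with no incoming edge from the remaining indices, so no index on a cycle is ever deleted. After the last round, the remaining $n-k$ generated samples are a rearrangement of the remaining data points, so every remaining index lies on a cycle. Thus $c=n-k$, and (5) reads $L(Y,X)=c\,h(0)$.
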